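\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,bm,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MG}{\mathbb{M}_{G}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{Pr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Universal Inference with Auto-Normal Pseudo-Likelihoods: the Lov\'asz Number Is Sharp under a Common Conditional Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Nguyen2020} obtained finite-sample and always-valid inference from composite likelihood ratios, by dividing the weights by their sum. We find the smallest possible divisor for Besag's pseudo-likelihood in Gaussian graphical models with a common conditional variance. When the mean, the variance and all interactions are unknown, and the estimator is arbitrary but takes values in the model, this divisor is the Lov\'asz number $\vartheta$ of the complementary graph. With any divisor $\gamma$, the worst-case error of the confidence sequence of nominal level $\alpha$ is exactly $\alpha^{\gamma/\vartheta}$. We then use Gleason's theorem to show that, on some graph, $\vartheta$ is too small once the conditional variances are unrestricted.
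\end{abstract}

\section{Introduction}

Let $G$ be a simple graph on $[d]=\{1,\dots,d\}$, and let $\MG$ be the space of real symmetric $d\times d$ matrices whose off-diagonal entries vanish outside the edges of $G$. Let $\bm X\in\R^d$ be normal with mean $\mu$ and positive definite precision matrix $K\in\MG$. We write $\bth=(\mu,K)$ and denote the set of all such parameters by $\Theta_G^+$. The conditional density of one coordinate given the others is
\begin{equation}
p(x_j|\bm x_{-j};\bth)=\sqrt{\frac{K_{jj}}{2\pi}}\exp\left\{-\frac{[K(\bm x-\mu)]_j^2}{2K_{jj}}\right\}.\label{eq:cond}
\end{equation}
The auto-normal model of \citet{Besag1974} is the subset $\Theta_G\subseteq\Theta_G^+$ on which $K_{11}=\dots=K_{dd}$. Its unknowns are the mean, one conditional variance, and an interaction of either sign on each edge. A model whose conditional variances are known up to a common factor takes this form after the coordinates are rescaled.

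For weights $\bm\beta\in(0,\infty)^d$ and a divisor $\gamma>0$, consider the composite likelihood (CL)
\[
p_\gamma(\bm x;\bth)=\prod_{j=1}^d\left[p(x_j|\bm x_{-j};\bth)\right]^{\beta_j/\gamma}.
\]
With unit weights, this is a root of the pseudo-likelihood of \citet{Besag1975}. Take $2n$ independent and identically distributed (IID) observations with parameter $\bth^*$, divided into halves $(\bm X_1^k,\dots,\bm X_n^k)$, $k\in\{0,1\}$. If $\tilde{\bth}_n^k$ is an estimator computed from half $k$, then the split and swapped CL ratios are
\[
U_n^k(\bth)=\prod_{i=1}^n\frac{p_\gamma(\bm X_i^k;\tilde{\bth}_n^{1-k})}{p_\gamma(\bm X_i^k;\bth)}
\quad\text{and}\quad
\bar U_n(\bth)=\frac{U_n^0(\bth)+U_n^1(\bth)}{2}.
\]

Extending the universal inference of \citet{Wasserman2020}, \citet{Nguyen2020} used H\"older's inequality to prove that
\begin{equation}
\E_{\bth^*}\left[U_n^k(\bth^*)\right]\le1\label{eq:evalue}
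\end{equation}
for every estimator, when $\gamma$ is the sum of the weights. That result covers general models and general marginal and conditional components. The resulting confidence sets were conservative in the simulations of \citet{Nguyen2021}. As $\log U_n^k$ is proportional to $1/\gamma$, it is natural to ask how small $\gamma$ can be.

For unit weights, the divisor of \citet{Nguyen2020} is $d$. A first improvement comes from the coding method of \citet{Besag1974}. The product of (\ref{eq:cond}) over an independent set of $G$ is a conditional likelihood, so H\"older's inequality, applied to a fractional cover as in \citet{Janson2004}, permits the fractional chromatic number $\gamma=\chi_f(G)$.

We show that the exact answer on $\Theta_G$ is the number of \citet{Lovasz1979} for the complement of $G$, which can be polynomially smaller than $\chi_f(G)$. The lower bound comes from a shift of the mean. The main work is to show that an unknown precision matrix adds nothing to it. We also show that this conclusion can fail if the conditional variances are unrestricted, or if the estimated precision matrix is not positive definite.

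Our upper bound rests on a matrix analog of the concavity of the Bethe entropy on the simplex \citep[Thm.~20]{Vontobel2013}. Its proof uses a vector coloring of $G$. Spectral inequalities for vector colorings were obtained by \citet{Wocjan2018} and \citet{Coutinho2023}. In other related work, \citet{Chen2015} sharpen H\"older's inequality for functions of the blocks of a Gaussian vector, and \citet{Pace2011} study asymptotic rescalings of CL ratios.

Section 2 states the results and Section 3 proves them. The standard tools that we use are collected in the Appendix.

\section{Main results}

Define
\begin{equation}
\vartheta=\vartheta(G,\bm\beta)=\max\left\{\lambda_{\max}(M):M\in\MG,\ M\succeq0,\ M_{jj}=\beta_j\text{ for all }j\right\}.\label{eq:theta}
\end{equation}
This is the weighted Lov\'asz number of the \emph{complement} of $G$, and it can be computed by semidefinite programming \citep{Lovasz1979,GLS1986}. For unit weights we write $\vartheta(G)$, which lies between the clique number of $G$ and $\chi_f(G)$. It equals $2$ for a bipartite graph with an edge, and $\sqrt5$ for the pentagon. For a uniformly random graph, with probability tending to one, it has order $\sqrt d$ \citep{Juhasz1982}, whereas $\chi_f(G)$ has order $d/\log d$.

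For $\alpha\in(0,1)$, put
\[
C_n^\alpha=\{\bth:U_n^0(\bth)\le1/\alpha\}\quad\text{and}\quad\bar C_n^\alpha=\{\bth:\bar U_n(\bth)\le1/\alpha\}.
\]
Given a null hypothesis $\Theta_0\subseteq\Theta_G$, let $V_n^k=\inf_{\bth\in\Theta_0}U_n^k(\bth)$. The split test rejects when $V_n^0>1/\alpha$, and the swapped test rejects when $(V_n^0+V_n^1)/2>1/\alpha$. Below, $Z$ is a standard normal variable.

\begin{prop}\label{prop:batch}
Fix $G$, $\bm\beta$, $n$ and $\alpha$. Let $\bth^*\in\Theta_G$, and let the estimators take values in $\Theta_G$.

(a) If $\gamma\ge\vartheta$, then each of $C_n^\alpha$ and $\bar C_n^\alpha$ contains $\bth^*$ with probability at least $1-\alpha$, and both tests have Type I error at most $\alpha$.

(b) For every $\gamma>0$, with the supremum taken over $\bth^*$ and the estimators,
\[
\sup\Prob_{\bth^*}\left(\bth^*\notin C_n^\alpha\right)\ge\Prob\left(Z>\sqrt{2(\gamma/\vartheta)\log(1/\alpha)}\right).
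\]
The same bound holds for $\bar C_n^\alpha$ with $2/\alpha$ in place of $1/\alpha$. If $\gamma<\vartheta$, both bounds exceed $\alpha$ for all sufficiently small $\alpha$.
\end{prop}

Thus the procedures are valid at all levels and for all estimators in $\Theta_G$ if and only if $\gamma\ge\vartheta$. Like the guarantee that they test, our lower bounds concern the worst case over estimators. They are all witnessed by constant estimators.

\subsection{Always-valid inference}

For an IID stream $\bm X_1,\bm X_2,\dots$, the worst-case error can be found exactly. Let $\tilde{\bth}_{i-1}$ be a function of $\bm X_1,\dots,\bm X_{i-1}$, and put
\[
R_n(\bth)=\prod_{i=1}^n\frac{p_\gamma(\bm X_i;\tilde{\bth}_{i-1})}{p_\gamma(\bm X_i;\bth)}
\quad\text{and}\quad
D_n^\alpha=\{\bth:R_n(\bth)\le1/\alpha\}.
\]

\begin{prop}\label{prop:seq}
For all $G$, $\bm\beta$, $\gamma>0$ and $\alpha\in(0,1)$,
\[
\sup\Prob_{\bth^*}\left(\exists n\in\mathbb N:\bth^*\notin D_n^\alpha\right)=\alpha^{\gamma/\vartheta},
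\]
where the supremum is over $\bth^*\in\Theta_G$ and non-anticipating estimators with values in $\Theta_G$.
\end{prop}

The running test, which rejects once $\inf_{\bth\in\Theta_0}R_n(\bth)>1/\alpha$, therefore has Type I error at most $\alpha^{\gamma/\vartheta}$. On a $10\times10$ nearest-neighbor lattice with unit weights, the divisor $\gamma=100$ gives a confidence sequence whose worst-case error is $\alpha^{50}$, while $\gamma=2$ gives exactly $\alpha$.

\subsection{Limits of the result}

We now drop each of the two restrictions in turn, starting with the common conditional variance.

\begin{prop}\label{prop:hetero}
There exist a graph $G$, a divisor $\gamma>\vartheta(G)$, parameters $\bth^*,\tilde{\bth}\in\Theta_G^+$ with zero means, $n\in\mathbb N$ and $\alpha\in(0,1)$ such that, with unit weights and the constant estimator $\tilde{\bth}$,
\[
\Prob_{\bth^*}\left(\bth^*\notin C_n^\alpha\right)>\alpha.
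\]
\end{prop}

The proof uses compactness, and gives neither the size of the graph nor the size of the gap. We do not determine the smallest divisor for $\Theta_G^+$.

Formula (\ref{eq:cond}) defines a density whenever $K_{jj}>0$, and an unconstrained maximizer of the pseudo-likelihood need not be positive definite. The next example, which uses a graph and a matrix from \citet{Haemers1979}, shows that Proposition \ref{prop:batch}(a) does not extend to all indefinite estimates.

\begin{prop}\label{prop:indef}
Let $G$ be the complement of the Schl\"afli graph, with unit weights. Then $\vartheta(G)=3$. Let $\bth^*=(0,I)$ and $\gamma<27/7$. There are $\alpha\in(0,1)$ and an indefinite $\tilde K\in\MG$ with constant positive diagonal such that the estimate $(0,\tilde K)$ gives $\Prob_{\bth^*}(\bth^*\notin C_1^\alpha)>\alpha$.
\end{prop}

\section{Proofs}

The upper bounds in Propositions \ref{prop:batch} and \ref{prop:seq} follow from Lemma \ref{lem:main} below, which takes the place of H\"older's inequality. Its main ingredient is a convexity property. Fix $\gamma>\vartheta$, and put $t_j=\beta_j/\gamma$ and
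\[
\mathcal A=\{A\in\MG:A\succ0,\ A_{jj}=t_j\text{ for all }j\}.
\]
By (\ref{eq:theta}), the eigenvalues of each $A\in\mathcal A$ lie in $(0,1)$. We write $\langle P,Q\rangle=\tr(P^\top Q)$, and $\circ$ for the entrywise product.

\begin{lem}\label{lem:bethe}
The function $\phi(A)=\tr[A\log A-(I-A)\log(I-A)]$ is convex on $\mathcal A$.
\end{lem}

\begin{proof}
Let $M\in\MG$ be positive definite and put $x_j=(M_{jj}/t_j)^{1/2}$. The matrix $(M_{ij}/(x_ix_j))$ belongs to $\mathcal A$. Evaluating its quadratic form at $x$ gives
\[
\sum_jM_{jj}/t_j-\sum_{i,j}M_{ij}\ge0,
\]
and this extends to semidefinite $M\in\MG$ by continuity. By Lemma \ref{lem:extension}, there is a matrix $Y\succeq0$ with $Y_{jj}=1/t_j-1$ and with $Y_{ij}=-1$ on the edges of $G$. Decomposing $Y$ into rank-one terms gives diagonal matrices $Y_m$ such that $Y\circ Q=\sum_mY_mQY_m$ for all $Q$.

Fix $A\in\mathcal A$, and a direction $\Delta\in\MG$ with zero diagonal. Then
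\begin{equation}
Y\circ A=I-A\quad\text{and}\quad Y\circ\Delta=-\Delta.\label{eq:flip}
\end{equation}
Let $a_k$ be the eigenvalues of $A$, and put $s_k=a_k(1-a_k)$. Subscripts $k,l$ will refer to an orthonormal eigenbasis of $A$, while $\circ$ always refers to the original basis. For real matrices $P,Q$ and $c>0$,
\begin{align}
2\langle P,Y\circ Q\rangle
&=2\sum_m\left\langle A^{1/2}Y_mPA^{-1/2},\,A^{-1/2}QY_mA^{1/2}\right\rangle\nonumber\\
&\overset{\text{(i)}}{\le}c\tr\left[P^\top(I-A)PA^{-1}\right]+c^{-1}\tr\left[A^{-1}Q(I-A)Q^\top\right]\nonumber\\
&=\sum_{k,l}\frac{cs_kP_{kl}^2+c^{-1}s_lQ_{kl}^2}{a_ka_l},\label{eq:cs}
\end{align}
where (i) uses the Cauchy--Schwarz inequality and the first identity in (\ref{eq:flip}). This step is in the spirit of the monotonicity of matrix metrics in \citet{Petz1996}. Transposing $P$ and $Q$ shows that (\ref{eq:cs}) also holds with $s_k$ and $s_l$ exchanged.

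For $\lambda\in(0,1)$, put $w_{kl}=\lambda s_k+(1-\lambda)s_l$ and
\[
P_{kl}=\frac{a_ka_l\Delta_{kl}}{w_{kl}},\qquad
Q'_{kl}=-\frac{\lambda s_k\Delta_{kl}}{w_{kl}},\qquad
Q''_{kl}=-\frac{(1-\lambda)s_l\Delta_{kl}}{w_{kl}}.
\]
By (\ref{eq:flip}), $Y\circ(Q'+Q'')=\Delta$. Apply (\ref{eq:cs}) to $(P,Q')$ with $c=\lambda$, apply the exchanged version to $(P,Q'')$ with $c=1-\lambda$, and add. We get
\[
2\sum_{k,l}\frac{a_ka_l\Delta_{kl}^2}{w_{kl}}\le\sum_{k,l}\frac{a_ka_l\Delta_{kl}^2}{w_{kl}}+\sum_{k,l}\frac{(1-a_k)(1-a_l)\Delta_{kl}^2}{w_{kl}},
\]
that is,
\begin{equation}
\sum_{k,l}\frac{(1-a_k-a_l)\Delta_{kl}^2}{\lambda s_k+(1-\lambda)s_l}\ge0.\label{eq:positive}
\end{equation}

The derivative of $a\log a-(1-a)\log(1-a)$ is $\log[a(1-a)]+2$. Since $s_k-s_l=(a_k-a_l)(1-a_k-a_l)$, Lemma \ref{lem:second} shows that the second derivative of $\phi$ at $A$ in the direction $\Delta$ is
\[
\sum_{k,l}\Delta_{kl}^2\,\frac{\log s_k-\log s_l}{a_k-a_l}
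=\int_0^1\sum_{k,l}\frac{(1-a_k-a_l)\Delta_{kl}^2}{\lambda s_k+(1-\lambda)s_l}\,\mathrm d\lambda,
\]
with the quotient read as a derivative when $a_k=a_l$. This is non-negative by (\ref{eq:positive}).
\end{proof}

\begin{lem}\label{lem:main}
If $\gamma\ge\vartheta$ and $\bth^*,\bth\in\Theta_G$, then $\E_{\bth^*}[p_\gamma(\bm X;\bth)/p_\gamma(\bm X;\bth^*)]\le1$.
\end{lem}

\begin{proof}
By Fatou's lemma, we may assume that $\gamma>\vartheta$. Put $\tau=\sum_jt_j$. We first show that
\begin{equation}
\det\left(A-A^2+\sigma B^2\right)\ge\sigma^\tau\det A\qquad\text{for all }A,B\in\mathcal A\text{ and }\sigma>0.\label{eq:det}
\end{equation}
Let $S=A-A^2\succ0$. Since $\tr(B-A)=0$, Lemma \ref{lem:bethe} gives
\begin{equation}
\phi(B)\ge\phi(A)+\tr[(B-A)\log S]=\tr(B\log S)-\log\det(I-A).\label{eq:tangent}
\end{equation}
Hence
\begin{align*}
\log\det\left(I+\sigma S^{-1}B^2\right)
&\overset{\text{(i)}}{\ge}\tau\log\sigma+\phi(B)-\tr(B\log S)\\
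&\overset{\text{(ii)}}{\ge}\tau\log\sigma-\log\det(I-A),
\end{align*}
where (i) is Lemma \ref{lem:GT} with $H_1=-\log S$ and $H_2=\log(\sigma B^2)$, and (ii) is (\ref{eq:tangent}). Adding $\log\det S$ proves (\ref{eq:det}).

CL ratios are unchanged when the coordinates are translated and rescaled. We may thus take $\bth^*=(0,A)$ and $\bth=(\mu,\sigma B)$, with $A,B\in\mathcal A$. This is where the common conditional variance is used. By (\ref{eq:cond}),
\[
\frac{p_\gamma(\bm x;\bth)}{p_\gamma(\bm x;\bth^*)}=\sigma^{\tau/2}\exp\left\{\frac12\|A\bm x\|^2-\frac\sigma2\|B(\bm x-\mu)\|^2\right\}.
\]
The required expectation is therefore
\[
\frac{(\sigma^\tau\det A)^{1/2}}{(2\pi)^{d/2}}\int_{\R^d}\exp\left\{-\frac12\left[\bm x^\top S\bm x+\sigma\|B(\bm x-\mu)\|^2\right]\right\}\mathrm d\bm x.
\]
The quadratic in brackets has a non-negative minimum. Completing the square bounds the expectation by $[\sigma^\tau\det A/\det(S+\sigma B^2)]^{1/2}$, which is at most one by (\ref{eq:det}).
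\end{proof}

\subsection{Proof of Proposition \ref{prop:batch}}

Conditionally on half $1-k$ of the data, $U_n^k(\bth^*)$ is a product of independent factors, each with mean at most one by Lemma \ref{lem:main}. Thus (\ref{eq:evalue}) holds. Part (a) follows from Markov's inequality, together with $V_n^k\le U_n^k(\bth^*)$ for $\bth^*\in\Theta_0$.

For (b), mix a maximizer in (\ref{eq:theta}) with $\diag(\bm\beta)$. This gives a positive definite feasible $M$ whose largest eigenvalue $\lambda$ is as close to $\vartheta$ as we wish. The matrix $K=\diag(\bm\beta)^{-1/2}M\diag(\bm\beta)^{-1/2}$ has unit diagonal, and there is a vector $v$ with $\diag(\bm\beta)Kv=\lambda v$ and $v^\top Kv=1$. Take $\bth^*=(0,K)$ and the constant estimator $\tilde{\bth}=(hv,K)$, where $h>0$. Then
\begin{equation}
\log\frac{p_\gamma(\bm X;\tilde{\bth})}{p_\gamma(\bm X;\bth^*)}=\frac\lambda\gamma\left(hv^\top K\bm X-\frac{h^2}2\right),\label{eq:shift}
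\end{equation}
and $v^\top K\bm X$ is standard normal. Put $c=(\gamma/\lambda)\log(1/\alpha)$ and choose $nh^2=2c$. We obtain
\[
\Prob_{\bth^*}\left(U_n^0(\bth^*)>1/\alpha\right)=\Prob\left(\sqrt{2c}\,Z-c>c\right)=\Prob\left(Z>\sqrt{2c}\right).
\]
Now let $\lambda\to\vartheta$. For the swapped set, use $\bar U_n\ge U_n^0/2$. Both bounds equal $\alpha^{\gamma/\vartheta+o(1)}$ as $\alpha\to0$, which gives the last assertion.

\subsection{Proof of Proposition \ref{prop:seq}}

By Lemma \ref{lem:main}, $R_n(\bth^*)^{\gamma/\vartheta}$ is a non-negative supermartingale that starts at one. Lemma \ref{lem:ville} gives the upper bound $\alpha^{\gamma/\vartheta}$.

In the example (\ref{eq:shift}), the sequence $(\gamma/\lambda)\log R_n(\bth^*)$ has the law of $W_s-s/2$ at the times $s=nh^2$, where $W$ is a standard Brownian motion. Take $h^2=2^{-m}$ and let $m\to\infty$. By continuity of the paths, the error probability increases to
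\[
\Prob\left(\sup_{s\ge0}(W_s-s/2)>c\right)=e^{-c}=\alpha^{\gamma/\lambda}.
\]
Letting $\lambda\to\vartheta$ completes the proof.

\subsection{Proof of Proposition \ref{prop:hetero}}

The plan is as follows. If $\vartheta$ sufficed on every graph, then the conditional Kullback--Leibler divergences between two fixed normal laws, taken in all directions, would be the squared lengths of an orthogonally additive family of vectors. Gleason's theorem then forces an identity that the logarithm does not satisfy. We begin with the configuration that violates this identity.

Let $(\Pi_1,\Pi_2,\Pi_3)$ and $(\Pi_4,\Pi_5,\Pi_6)$ be two decompositions of the identity on $\R^{48}$ into orthogonal projections of rank $16$. Let $\kappa_1,\kappa_2,\kappa_3>1$ and $\kappa_4,\kappa_5,\kappa_6\in(0,1)$, not necessarily distinct. In this subsection,
\[
A=\sum_{r=1}^3\kappa_r\Pi_r,\qquad B=\sum_{r=4}^6\kappa_r\Pi_r,\qquad N=B^{-1}-A^{-1}.
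\]
Both $A-B$ and $N$ are positive definite. Choose $y_1,\dots,y_{48}$ and $\ell_1,\dots,\ell_{48}>0$ with $(A-B)y_i=\ell_iNy_i$ and $y_i^\top Ny_j=\delta_{ij}$. Then
\begin{equation}
\sum_iy_iy_i^\top=N^{-1}=A(A-B)^{-1}B,\qquad\sum_i\ell_i^{-1}y_iy_i^\top=(A-B)^{-1}.\label{eq:sums}
\end{equation}
Finally, put
\[
\Xi(\ell,y)=y^\top\left[N\log\ell-(A/\ell-A^{-1})\log A+(B/\ell-B^{-1})\log B\right]y.
\]

\begin{lem}\label{lem:generic}
The projections and the numbers $\kappa_r$ can be chosen so that

(a) for each $r$, the $48$ matrices $\Pi_ry_iy_i^\top\Pi_r$ are linearly independent, and

(b) $\Xi(\ell_i,y_i)\ne0$ for some $i$.
\end{lem}

\begin{proof}
Parametrize the choices by the connected real-analytic manifold $\Omega=(1,\infty)^3\times(0,1)^3\times SO(48)^2$. We show that (a) holds on a dense subset of $\Omega$, and that (b) holds on a non-empty open subset.

Let $C=N^{-1}(A-B)$, so that $C^jN^{-1}=\sum_i\ell_i^jy_iy_i^\top$. Property (a) holds for $r$ whenever the matrices $\Pi_rC^jN^{-1}\Pi_r$, $0\le j\le47$, are independent. Their Gram determinant is real-analytic on $\Omega$. For density, it is enough to show that each of these six determinants is non-zero somewhere.

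Take $A=2(I+\epsilon A')$ and $B=(I+\epsilon B')/2$, where $A'$ and $B'$ are linear combinations of the first and second triples of projections. As $\epsilon\to0$, we have $N\to\frac32I$ and
\[
C=A(A-B)^{-1}B(A-B)=I+\epsilon(A'+B')+O(\epsilon^2).
\]
We may replace the powers of $C$ by those of $(C-I)/\epsilon$. It therefore suffices to make the matrices $\Pi_r(A'+B')^j\Pi_r$, $0\le j\le47$, independent. This problem is the same for every $r$, so let $r=1$.

Write $\R^{48}=\R^3\otimes\R^{16}$. Choose unit vectors $v_1,\dots,v_{16}\in\R^3$ with no zero coordinates such that, for each $k$, the numbers $v_{s,k}^2$ are distinct. Set
\[
B'=\diag(1,2,3)\otimes I,\qquad\Pi_2=\sum_sv_sv_s^\top\otimes e_se_s^\top,\qquad A'=\eta\Pi_2.
\]
Then $A'+B'$ is a direct sum of $3\times3$ blocks. Its eigenvalues $k+\eta v_{s,k}^2+O(\eta^2)$ are distinct for small $\eta>0$, and its eigenprojections tend to the coordinate projections as $\eta\to0$. By the Vandermonde determinant, it remains to find a projection $\Pi_1$ of rank $16$, orthogonal to $\Pi_2$, such that $\Pi_1D\Pi_1\ne0$ for every non-zero diagonal matrix $D$.

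The vectors $p_s=(v_{s,3},0,-v_{s,1})^\top$ and $q_s=(0,v_{s,3},-v_{s,2})^\top$ are orthogonal to $v_s$. Arrange the indices $s$ in a $4\times4$ grid. For each of its eight rows and columns $\Lambda$, form $\sum_{s\in\Lambda}p_s\otimes e_s$ and $\sum_{s\in\Lambda}q_s\otimes e_s$. Let $\Pi_1$ project onto a $16$-dimensional subspace of $\ker\Pi_2$ that contains these sixteen vectors. Suppose that $\Pi_1D\Pi_1=0$, and let $D_s$ be block $s$ of $D$. Pairing the row and the column through $s$ gives
\[
p_s^\top D_sq_s=p_s^\top D_sp_s=q_s^\top D_sq_s=0.
\]
The vanishing of the first quantity shows that the third diagonal entry of $D_s$ is zero. The other two then give $D_s=0$. This proves the claim about (a).

For (b), let $\rho$ be large and put
\[
F=\begin{pmatrix}3&1&0\\1&3&0\\0&0&3\end{pmatrix}\otimes I_{16},\qquad
F'=\begin{pmatrix}3&1&0\\1&\rho&0\\0&0&\rho\end{pmatrix}\otimes I_{16}.
\]
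The matrices $A=\exp(\operatorname{arcosh}F)$ and $B=\exp(-\operatorname{arcosh}F')$ arise from a point of $\Omega$. Since $A-B-N=2(F-F')$, the eigenspace for $\ell=1$ is $e_1\otimes\R^{16}$. Define $g$ by $g(\cosh s)=s\sinh s$, for $s>0$. For a unit vector $y$ in this eigenspace,
\[
\Xi(1,y)=2y^\top[g(F')-g(F)]y\longrightarrow2g(3)-g(2)-g(4)\qquad\text{as }\rho\to\infty.
\]
Here we used that the large eigenvalues of $F'$ have spectral weight $O(\rho^{-2})$ at $y$, and that $g(\rho)=O(\rho\log\rho)$. The limit is negative, because $g'(\cosh s)=1+s\coth s$ is strictly increasing.

Fix $\rho$ so that $\Xi(1,y)<0$ on the unit sphere of the eigenspace. Along any sequence in $\Omega$ that converges to this point, some eigenvalue tends to $1$, and its unit eigenvectors accumulate only on that sphere. By continuity of $\Xi$, property (b) holds throughout a neighborhood of the point.
\end{proof}

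Fix a choice as in Lemma \ref{lem:generic}. On $\V=(\R^{48}\oplus\R^{48})\otimes\R^3$, let $L=(A\oplus B)\otimes I_3$. The six projections give an orthogonal decomposition $\V=\V_1\oplus\dots\oplus\V_6$, with $\dim\V_r=48$ and $L=\kappa_rI$ on $\V_r$. Write $v^{(r)}$ for the component of $v$ in $\V_r$. For unit vectors $v\in\V$, put
\[
J(v)=\log(v^\top Lv)+v^\top L^{-1}v-1.
\]
This is non-negative, since $v^\top L^{-1}v\ge1/(v^\top Lv)$. On the unit sphere of $\V_r$, it takes the value $J_r=\log\kappa_r+1/\kappa_r-1$. Put $J_0=48\sum_{r=1}^6J_r>0$.

Call unit vectors $v,v'$ \emph{separated} if $v^\top v'=v^\top Lv'=0$. The graph of a finite list of unit vectors, in which repetitions are allowed, joins two positions when their vectors are not separated.

\begin{lem}\label{lem:list}
There is a list of unit vectors $v_1,\dots,v_d$, spanning $\V$, whose graph $G$ satisfies $\sum_jJ(v_j)>\vartheta(G)J_0$.
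\end{lem}

\begin{proof}
Suppose that there is no such list.

\emph{Step 1: a vector representation.} We construct a real Hilbert space containing a vector $f$, and a vector $\psi(v)$ for each unit $v\in\V$, such that
\begin{equation}
\begin{gathered}
\|f\|^2=J_0,\qquad\langle\psi(v),f\rangle=\|\psi(v)\|^2,\\
\langle\psi(v),\psi(v')\rangle=0\quad\text{for separated }v,v',
\end{gathered}\label{eq:rep}
\end{equation}
and such that $\|\psi(v)\|^2=J(v)$. The argument is the theta body duality of \citet{GLS1986}.

Let $\mathcal F$ be a finite spanning set of unit vectors. Let $\mathcal T$ consist of the vectors $(\|\psi(v)\|^2)_{v\in\mathcal F}$ that arise from solutions of (\ref{eq:rep}) on $\mathcal F$. The constraints are linear in the Gram matrix, and they force $\|\psi(v)\|^2\le J_0$. Thus $\mathcal T$ is convex and compact. Any $\psi(v)$ may be replaced by zero, so $\mathcal T$ is closed downward in the non-negative orthant. If $(J(v))_{v\in\mathcal F}\notin\mathcal T$, we can therefore separate by a non-negative functional. After perturbing and scaling it, we obtain positive integers $m_v$ with
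\begin{equation}
\sum_vm_vJ(v)>\max_{x\in\mathcal T}\sum_vm_vx_v.\label{eq:sep}
\end{equation}

Let $G$ be the graph of the list with $m_v$ copies of each $v$. Write a maximizer in (\ref{eq:theta}) as the Gram matrix of unit vectors $z_{v,k}$, $k\le m_v$. There is an $f$ with $\|f\|^2=J_0$ and $\sum_{v,k}\langle z_{v,k},f\rangle^2=\vartheta(G)J_0$. For each $v$, choose the $k$ with the largest summand and put $\psi(v)=\langle z_{v,k},f\rangle z_{v,k}$. This solves (\ref{eq:rep}), so the right side of (\ref{eq:sep}) is at least $\vartheta(G)J_0$, contrary to our supposition.

Hence the required Gram matrix exists for every $\mathcal F$. Its entries lie in $[-J_0,J_0]$, so Tychonoff's theorem gives a positive semidefinite kernel that meets all the constraints at once. This kernel defines $f$ and $\psi$.

\emph{Step 2: frames.} Call a finite family of pairwise separated unit vectors a \emph{frame} if its values of $J$ sum to $J_0$. For any frame, $\|f-\sum\psi(v)\|^2=J_0-\sum J(v)=0$, and so
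\begin{equation}
\sum\psi(v)=f.\label{eq:frame}
\end{equation}
Any union of orthonormal bases of $\V_1,\dots,\V_6$ is a frame. The compact group $\mathbb H=\prod_rO(\V_r)$ preserves separation and $J$, and hence maps frames to frames.

For a second kind of frame, put
\[
u_i=\left((I-A^{-1})^{1/2}y_i,\ (B^{-1}-I)^{1/2}y_i\right)\in\R^{48}\oplus\R^{48}.
\]
Then $u_i^\top u_j=\delta_{ij}$ and $u_i^\top(A\oplus B)u_j=\ell_i\delta_{ij}$. For unit $z\in\R^3$,
\begin{equation}
J(u_i\otimes z)=\log\ell_i+y_i^\top(B^{-2}-A^{-2})y_i-2.\label{eq:Ju}
\end{equation}
By (\ref{eq:sums}), $\prod_i\ell_i=\det A\det B$. Also, $B^{-2}-A^{-2}=B^{-1}N+NA^{-1}$. The sum of (\ref{eq:Ju}) over $i$ is thus
\[
\log\det A+\log\det B+\tr(A^{-1}+B^{-1})-96=J_0/3.
\]
It follows that $\{u_i\otimes z_{i,k}\}_{i,k}$ is a frame whenever $(z_{i,1},z_{i,2},z_{i,3})$ is an orthonormal basis of $\R^3$ for each $i$.

\emph{Step 3: continuity.} We show that $\psi$ is continuous on the $\mathbb H$-orbit $\mathcal O_i$ of $u_i\otimes e_1$. All six components of its members are non-zero, by Lemma \ref{lem:generic}(a).

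Fix $h\in\mathbb H$ and a unit vector $\xi$ in the Hilbert space. By (\ref{eq:frame}), the function $z\mapsto\langle\xi,\psi(h(u_i\otimes z))\rangle$ has the same sum over every orthonormal basis of $\R^3$. It is bounded by $\sqrt{J_0}$ in absolute value. By Lemma \ref{lem:gleason}, it is a quadratic form, and so it is $2\sqrt{J_0}$-Lipschitz on the sphere.

Let $v,v'\in\mathcal O_i$. If the six angles between $v^{(r)}$ and $v'^{(r)}$ all equal $\omega$, then $v=h(u_i\otimes z)$ and $v'=h(u_i\otimes z')$ for some $h\in\mathbb H$ and some $z,z'$ at angle $\omega$. Thus $\|\psi(v)-\psi(v')\|\le2\sqrt{J_0}\,\omega$.

In general, let the six angles be $\omega_r\le\omega<\pi/2$. In each $\V_r$, rotate the bisector of $v^{(r)}$ and $v'^{(r)}$ toward a direction orthogonal to both, through the angle whose cosine is $\cos\omega/\cos(\omega_r/2)$. This yields $v''\in\mathcal O_i$ whose components are at angle exactly $\omega$ from those of both $v$ and $v'$. Hence $\|\psi(v)-\psi(v')\|\le4\sqrt{J_0}\,\omega$, which proves continuity.

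\emph{Step 4: averaging.} Fix a unit vector $v$. By (\ref{eq:frame}), the bounded function $z\mapsto\langle\psi(v),\psi(z)\rangle$ has the same sum over every orthonormal basis of $\V_r$. By Lemma \ref{lem:gleason}, it equals $z^\top T_r(v)z$ for a symmetric operator $T_r(v)$ on $\V_r$. Equations (\ref{eq:rep}) and (\ref{eq:frame}) give
\begin{equation}
\begin{gathered}
z^\top T_r(v)z=0\ \text{ if }z\perp v^{(r)},\qquad\sum_r\tr T_r(v)=J(v),\\
\sum_{v\in\mathcal F}T_r(v)=J_rI\ \text{ for every frame }\mathcal F.
\end{gathered}\label{eq:T}
\end{equation}
For $v\in\bigcup_i\mathcal O_i$, Step 3 allows us to integrate against Haar probability measure:
\[
\bar T_r(v)=\int_{\mathbb H}h_r^\top T_r(hv)h_r\,\mathrm dh.
\]
These averages satisfy (\ref{eq:T}) for vectors and frames in $\bigcup_i\mathcal O_i$. Moreover, $\bar T_r(v)$ commutes with the map that fixes $v^{(r)}$ and negates its orthogonal complement in $\V_r$. Together with the first property in (\ref{eq:T}), this shows that $\bar T_r(v)$ is a multiple of $v^{(r)}v^{(r)\top}$.

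The component of $u_i\otimes e_k$ in $\V_r$ is a multiple of $\Pi_ry_i\otimes e_k$. Apply (\ref{eq:T}) to the frame $\{u_i\otimes e_k\}_{i,k}$ and keep the block $k=1$. We obtain real numbers $c_{ir}$ with
\begin{equation}
\sum_ic_{ir}\Pi_ry_iy_i^\top\Pi_r=J_r\Pi_r\quad\text{and}\quad J(u_i\otimes e_1)=\sum_rc_{ir}\,y_i^\top\Pi_ry_i.\label{eq:system}
\end{equation}

\emph{Step 5: the contradiction.} By (\ref{eq:sums}),
\[
A(A-B)^{-1}A-N^{-1}=A\quad\text{and}\quad B(A-B)^{-1}B-N^{-1}=-B.
\]
Multiplying on both sides by $\Pi_r$, and using (\ref{eq:sums}) again, gives
\[
\pm\sum_i\left(\frac{\kappa_r}{\ell_i}-\frac1{\kappa_r}\right)\Pi_ry_iy_i^\top\Pi_r=\Pi_r,
\]
with the plus sign for $r\le3$ and the minus sign for $r\ge4$. Lemma \ref{lem:generic}(a) now forces $c_{ir}=\pm J_r(\kappa_r/\ell_i-1/\kappa_r)$. The second equation in (\ref{eq:system}) becomes
\begin{align*}
J(u_i\otimes e_1)={}&y_i^\top(A/\ell_i-A^{-1})(\log A+A^{-1}-I)y_i\\
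&-y_i^\top(B/\ell_i-B^{-1})(\log B+B^{-1}-I)y_i.
\end{align*}
The terms without a logarithm sum to
\[
y_i^\top\left[-(A-B)/\ell_i-N+B^{-2}-A^{-2}\right]y_i=y_i^\top(B^{-2}-A^{-2})y_i-2.
\]
Comparison with (\ref{eq:Ju}) gives $\Xi(\ell_i,y_i)=0$ for every $i$. This contradicts Lemma \ref{lem:generic}(b).
\end{proof}

It remains to turn the list into a model. Let $W$ be the matrix with columns $v_1,\dots,v_d$ from Lemma \ref{lem:list}. For $\epsilon>0$, put
\[
K^*=W^\top W+\epsilon I\quad\text{and}\quad\tilde K=W^\top LW+\epsilon I.
\]
By the definition of $G$, both $\bth^*=(0,K^*)$ and $\tilde{\bth}=(0,\tilde K)$ lie in $\Theta_G^+$. The two matrices equal $\epsilon I$ on $\ker W$, and $W$ maps $(\ker W)^\perp$ bijectively onto $\V$. Hence $K^*\tilde K^{-1}K^*\to W^\top L^{-1}W$ as $\epsilon\to0$, and
\[
2\,\E_{\tilde{\bth}}\log\frac{p(X_j|\bm X_{-j};\tilde{\bth})}{p(X_j|\bm X_{-j};\bth^*)}
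=\log\frac{\tilde K_{jj}}{K^*_{jj}}+\frac{(K^*\tilde K^{-1}K^*)_{jj}}{K^*_{jj}}-1\longrightarrow J(v_j).
\]
Likewise, for the joint densities,
\[
2\,\E_{\tilde{\bth}}\log\frac{p(\bm X;\tilde{\bth})}{p(\bm X;\bth^*)}=\tr(K^*\tilde K^{-1})-d-\log\det(K^*\tilde K^{-1})\longrightarrow J_0.
\]
By Lemma \ref{lem:list}, we can fix $\epsilon>0$, $\gamma>\vartheta(G)$ and numbers $a>b>0$ such that
\[
\E_{\tilde{\bth}}\log\frac{p_\gamma(\bm X;\tilde{\bth})}{p_\gamma(\bm X;\bth^*)}>a>b>\E_{\tilde{\bth}}\log\frac{p(\bm X;\tilde{\bth})}{p(\bm X;\bth^*)}.
\]
Consider the event that $U_n^0(\bth^*)>e^{na}$, while the full likelihood ratio of the same $n$ observations is less than $e^{nb}$. By the law of large numbers, its probability under $\tilde{\bth}$ tends to one. For large $n$, its probability under $\bth^*$ is thus at least $e^{-nb}/2$, which exceeds $e^{-na}$. Taking $\alpha=e^{-na}$ proves the proposition.

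\subsection{Proof of Proposition \ref{prop:indef}}

The graph is strongly regular with parameters $(27,10,1,5)$. Its adjacency matrix $\Gamma$ has eigenvalues $10$, $1$ and $-5$, with multiplicities $1$, $20$ and $6$. It contains a triangle, so $\vartheta(G)\ge3$. The eigenprojection $\Pi$ for $-5$ has diagonal entries $2/9$, and entries $-1/9$ on the edges. For any $M$ that is feasible in (\ref{eq:theta}), we have $3I-M=9\,\Pi\circ M\succeq0$. Hence $\vartheta(G)=3$.

Take $\tilde K=(I-\Gamma)/\epsilon^2$. By (\ref{eq:cond}),
\[
U_1^0(\bth^*)=\epsilon^{-27/\gamma}\exp\left\{\frac{\|\bm X_1^0\|^2-\|(I-\Gamma)\bm X_1^0\|^2/\epsilon^2}{2\gamma}\right\}.
\]
Put $\alpha=e^{1/(2\gamma)}\epsilon^{27/\gamma}$. Then $U_1^0(\bth^*)>1/\alpha$ whenever $\|(I-\Gamma)\bm X_1^0\|<\epsilon$. Since $I-\Gamma$ has rank $7$, this event has probability of order $\epsilon^7$. As $27/\gamma>7$, that probability exceeds $\alpha$ for small $\epsilon$.

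\section*{Appendix}

\subsection*{Technical requirements}

The following facts are standard. Their sources are listed after the statements.

\begin{lem}\label{lem:GT}
If $H_1,H_2$ are symmetric and $0\prec B\prec I$, then
\[
\log\det\left(I+e^{H_1}e^{H_2}\right)\ge\tr\left[B(H_1+H_2)-B\log B-(I-B)\log(I-B)\right].
\]
\end{lem}

\begin{proof}
Put $H=H_1+H_2$. The Golden--Thompson inequality states that $\tr e^{P+Q}\le\tr(e^Pe^Q)$ for symmetric $P,Q$. Apply it on each exterior power and use $\det(I+M)=\sum_k\tr\wedge^kM$. This gives $\det(I+e^H)\le\det(I+e^{H_1}e^{H_2})$. In an orthonormal eigenbasis of $B$, Jensen's inequality gives $\tr\log(I+e^H)\ge\sum_k\log(1+e^{H_{kk}})$. Finally, $\log(1+e^x)\ge bx-b\log b-(1-b)\log(1-b)$ for $b\in(0,1)$.
\end{proof}

\begin{lem}\label{lem:extension}
Let $\mathbb M$ be a linear space of symmetric matrices that contains $I$. A linear functional on $\mathbb M$ that is non-negative on its positive semidefinite members has the form $M\mapsto\langle Y,M\rangle$, for some $Y\succeq0$.
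\end{lem}

\begin{lem}\label{lem:second}
Let $A$ and $\Delta$ be symmetric, and let $g$ be smooth on an open interval that contains the eigenvalues $a_k$ of $A$. In an orthonormal eigenbasis of $A$,
\[
\left.\frac{\mathrm d^2}{\mathrm dx^2}\tr g(A+x\Delta)\right|_{x=0}=\sum_{k,l}\Delta_{kl}^2\,\frac{g'(a_k)-g'(a_l)}{a_k-a_l},
\]
where the quotient means $g''(a_k)$ if $a_k=a_l$.
\end{lem}

\begin{lem}[Gleason's theorem]\label{lem:gleason}
Let $m\ge3$. A bounded real function on the unit sphere of $\R^m$ that has the same sum over every orthonormal basis is the restriction of a quadratic form.
\end{lem}

\begin{lem}[Ville's inequality]\label{lem:ville}
A non-negative supermartingale that starts at one ever exceeds $c>0$ with probability at most $1/c$.
\end{lem}

For the Golden--Thompson inequality and Lemma \ref{lem:second}, see \citet[Secs.~IX.3 and V.3]{Bhatia1997}. Lemma \ref{lem:extension} is a case of \citet[Cor.~16.4.2]{Rockafellar1970}. \citet{Gleason1957} proves Lemma \ref{lem:gleason} for non-negative functions, without assuming measurability, and the bounded case follows on adding a constant. For Lemma \ref{lem:ville}, see \citet[Lem.~1]{Howard2020}.

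\end{document}
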